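# THE EXACT MEMORY OF STATIONARY AUXILIARY PRINCIPLE METHODS FOR VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine how many vectors a stationary method with real coefficients and one auxiliary problem per iteration must store in order to solve all generalized strongly nonlinear variational-like inequalities with given constants and solvable auxiliary problems. The answer is the least number of discs with real centres that cover $[0,1]$ and avoid an explicit planar set. For the basic inequality $\langle Tu,\eta(v,u)\rangle\ge0$, let $T$ be $\eta$-strongly monotone with constant $\gamma$, and let the skew kernel $\eta$ be $\delta$-Lipschitz and $\omega$-strongly monotone, $\omega<\delta$. Then $m$ vectors suffice at step $\mu$ if and only if $\mu\gamma>\omega/(\Lambda^m-1)$, where $\Lambda=(\delta+\omega)/(\delta-\omega)$. With $s$ auxiliary problems per iteration and steps at most $\mu$, it is still necessary that $s\Lambda^m\ge1+\omega/(\mu\gamma)$.

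*Mathematics subject classification:* 47J20, 49J40, 65K15, 30C15.

*Key words and phrases:* Variational-like inequality, auxiliary principle, stationary multistep method, memory lower bound.

## 1. Introduction

The auxiliary principle is the usual source of algorithms for variational-like inequalities, see [5], [8]–[11]. Liu, Sun, Shim and Kang [11] used it to solve generalized strongly nonlinear variational-like inequalities by a two-step iteration with errors. Their convergence theorem bounds the step from below as well as from above. In the notation of Section 2, condition (4.5) of [11] requires every step $\mu$ that is used to satisfy
$$\mu\gamma\ge\delta-\omega. \tag{1.1}$$
The later papers [8]–[10] give sufficient conditions for related schemes. It is natural to ask how far (1.1) can be weakened by relaxation, inertia or any other fixed combination of past information.

Stationary multistep methods were analysed by Niethammer and Varga [12] for linear systems, and by Gutknecht [7] also locally for nonlinear ones. Lower bounds on convergence rates were derived from characteristic polynomials in [1] and from the shape of the spectrum in [2]. Chen, Epperly, Mahoney, Meyer and Urschel [4] determined the number of matrix-vector products needed when the spectrum avoids a sector, with no limit on memory. Vernimmen, Glineur, Goujaud and Taylor [15] studied the memory needed to implement a given first-order method. Under-relaxation is known to enlarge the range of the proximal point method for nonmonotone operators [3], [6], and the case of one stored vector below is of this kind. We know of no earlier determination of the least memory that permits convergence on such a class.

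In this paper we find this least memory for stationary methods with real coefficients and one auxiliary problem per iteration. For the basic inequality, the exact replacement for (1.1) with $m$ stored vectors is
$$\mu\gamma>\frac{\omega(\delta-\omega)^m}{(\delta+\omega)^m-(\delta-\omega)^m}. \tag{1.2}$$
Thus each further vector enlarges the range of steps, and no finite memory removes the restriction. We also treat the full problem of [11] and explicit methods, and we give a lower bound for methods with several stages. The lower bounds come from linear examples of dimension at most four. The matching algorithm works for nonlinear data on any closed convex subset of a Hilbert space, provided that the auxiliary problems are solvable.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Given mappings $T,\eta:K\times K\to H$ and $a,b:H\times H\to\mathbb R$, we seek $u\in K$ such that
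$$\langle T(u,u),\eta(v,u)\rangle+a(u,v-u)+b(u,v)-b(u,u)\ge0,\quad\forall v\in K. \tag{2.1}$$
The *auxiliary problem* with step $\mu>0$ at $u\in K$ asks for $w\in K$ such that
$$\langle w-u+\mu T(w,u),\eta(v,w)\rangle+\mu[a(u,v-w)+b(u,v)-b(u,w)]\ge0,\quad\forall v\in K. \tag{2.2}$$

Fix constants $0<\omega<\delta$, $\gamma>0$, $0\le\tau\le\lambda$, $0\le c\le d$ and $q\ge0$, with $c>0$ or $\tau=0$. Put $\Lambda=(\delta+\omega)/(\delta-\omega)$. Let $\mathcal P_\mu$ be the class of all problems (2.1), with arbitrary $H$ and $K$, that satisfy the following conditions for all values of the variables:

(H1) $\eta(u,v)=-\eta(v,u)$, $\|\eta(u,v)\|\le\delta\|u-v\|$ and $\langle\eta(u,v),u-v\rangle\ge\omega\|u-v\|^2$;

(H2) $\langle T(w,u)-T(w',u),\eta(w,w')\rangle\ge\gamma\|w-w'\|^2$;

(H3) $T(w,\cdot)$ is $\tau$-strongly monotone and $\lambda$-Lipschitz;

(H4) $a$ is bilinear, $a(v,v)\ge c\|v\|^2$, $|a(u,v)|\le d\|u\|\|v\|$, and
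$$b(u,w')-b(u,w)+b(u',w)-b(u',w')\le q\|u-u'\|\|w-w'\|;$$

(H5) problem (2.2) has a solution for each $u\in K$.

**Special Cases**

(A) The problem of [11] has $T(w,u)=N(Aw,Cw)-M(Ew,Fu)+g$. The assumptions of [11, Theorem 3.1] give (H1)–(H4) with $\gamma=\xi+\varrho$ and $\lambda=\vartheta l$. The first step of its proof addresses (H5), which we take as a hypothesis.

(B) If $\tau=\lambda=c=d=q=0$, we speak of the *basic class*. It consists of inequalities $\langle Tu,\eta(v,u)\rangle+f(v)-f(u)\ge0$ with $T$ $\eta$-strongly monotone.

Lemma 2.2 will show that (2.2) has only one solution, which we denote by $G_\mu u$. The fixed points of $G_\mu$ are exactly the solutions of (2.1).

DEFINITION 2.1. An *$(m,s)$-method* with steps $\mu_1,\dots,\mu_s>0$ stores vectors $u_1,\dots,u_m$ and repeats the following iteration.

1. For $i=1,\dots,s$, compute $w_i=G_{\mu_i}y_i$, where $y_i$ is an affine combination of $u_1,\dots,u_m,w_1,\dots,w_{i-1}$.
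2. Replace each $u_j$ by an affine combination of $u_1,\dots,u_m,w_1,\dots,w_s$.

The coefficients are real, of any sign, and the same in every iteration. They may depend on the constants of the class, but not on the individual problem. The method *solves* a problem if the problem has a unique solution $u^*$ and, from every start in $K^m$, all $y_i$ lie in $K$ and all stored vectors converge strongly to $u^*$. An $(m,1)$-method can be run with any mapping $G:K\to K$, and *solves $G$* has the corresponding meaning for fixed points.

With constant parameters and no errors, the algorithm of [11] is a $(1,2)$-method. Relaxed and inertial schemes with constant or periodic parameters are also included.

For $x,y\in H$ with $x\ne0$, put
$$t(x,y)=\frac{\langle x,y\rangle+i\sqrt{\|x\|^2\|y\|^2-\langle x,y\rangle^2}}{\|x\|^2}.$$

DEFINITION 2.2. A set $\Sigma\subset\mathbb C\setminus\{0\}$ is *admissible* if it is closed in $\mathbb C$, is symmetric about the real axis and contains a real number outside $[0,1]$.

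(1) A mapping $G:K\to K$ is a *$\Sigma$-mapping* if $t(Gu-Gu',u-u')\in\Sigma$ whenever $Gu\ne Gu'$.

(2) $\nu(\Sigma)$ is the least number of closed discs with real centres that are disjoint from $\Sigma$ and cover $[0,1]$. It is $\infty$ if there is no such cover.

Condition (1) says that $\Sigma$ contains the finite part of the scaled relative graph of $G^{-1}$, a notion due to Ryu, Hannah and Yin [14]. By compactness, $\nu(\Sigma)<\infty$ if and only if $\Sigma\cap[0,1]=\emptyset$. By shrinking and subdividing discs, $\nu(\Sigma)\le m$ if and only if there is a partition
$$0=t_0<\dots<t_m=1\quad\text{such that each closed disc with diameter }[t_{j-1},t_j]\text{ misses }\Sigma. \tag{2.3}$$

Identify $\mathbb R^4$ with the quaternions $\mathbb H\supset\mathbb C$, and write
$$\mathcal L(y;\alpha,\beta)=\{e\in\mathbb H:\ \langle e,y\rangle\ge\alpha|y|^2,\ |e|\le\beta|y|\}.$$
Let $\Sigma_\mu$ be the set of $t\in\mathbb C$ for which there are $e\in\mathcal L(1;\omega,\delta)$, $p\in\mathcal L(t;\tau,\lambda)$ and $r\in\mathcal L(t;c,d)$ with
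$$\langle1-t+\mu p,e\rangle+\mu(\gamma+\operatorname{Re}r-q|t|)\le0. \tag{2.4}$$
This set is closed and symmetric, and it omits $0$. For real $t$, take $p=\tau t$, $r=ct$ and $e\in\{\omega,\delta\}$. The left side of (2.4) is then at most $e+\mu\gamma-t[(1-\mu\tau)e-\mu c]$. Since $c>0$ or $\tau=0$, the bracket is nonzero for at least one choice of $e$. Hence $\Sigma_\mu$ contains a real ray and is admissible.

The first lemma is a classical consequence of the Gauss–Lucas theorem [13].

LEMMA 2.1. *If $\alpha_0\ne0$ and all zeros of $\sum_{j=0}^m\alpha_j\sigma^{m-j}$ have negative real part, then $\operatorname{Re}(\alpha_j\overline{\alpha_{j-1}})>0$ for $1\le j\le m$.*

*Proof.* The derivative $f$ of order $m-j$ has $j$ zeros $\sigma_i$, all with negative real part. Thus $f(0)\ne0$, and
$$(m-j+1)\frac{\alpha_{j-1}}{\alpha_j}=\frac{f'(0)}{f(0)}=-\sum_i\frac1{\sigma_i}$$
has positive real part. ∎

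LEMMA 2.2. (a) *For each problem in $\mathcal P_\mu$, the solution of (2.2) is unique and $G_\mu$ is a $\Sigma_\mu$-mapping.*

(b) *For each $t\in\Sigma_\mu$, some problem in $\mathcal P_\mu$ with $H=K=\mathbb H$ and linear data has $G_\mu u=t^{-1}u$.*

*Proof.* (a) Let $w,w'$ solve (2.2) at $u,u'$. Put
$$x=w-w',\quad y=u-u',\quad e=\eta(w,w'),\quad p=T(w',u)-T(w',u').$$
Test each of the two inequalities at the solution of the other and add. By (H1), (H2) and (H4),
$$\langle x-y+\mu p,e\rangle+\mu\gamma\|x\|^2+\mu a(y,x)\le\mu q\|x\|\|y\|. \tag{2.5}$$
Let $r$ represent $a(y,\cdot)$ on $V=\operatorname{span}\{x,y,e,p\}$. Then $\|r\|\le d\|y\|$ and $\langle r,y\rangle\ge c\|y\|^2$.

If $x\ne0$, divide the five vectors by $\|x\|$ and embed $V$ isometrically in $\mathbb H$ so that $x$ goes to $1$ and $y$ to $t(x,y)$. Then (2.5) becomes (2.4), so $t(x,y)\in\Sigma_\mu$. Since $0\notin\Sigma_\mu$, the case $u=u'$ gives uniqueness.

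(b) Take $e,p,r$ as in (2.4) and define $z\in\mathbb H$ by
$$\bar e(1-t+\mu z+\mu p)+\mu(r-q|t|)=0. \tag{2.6}$$
The real part of (2.6), together with (2.4), gives $\langle z,e\rangle\ge\gamma$. Put
$$\eta(u,v)=e(u-v),\qquad T(w,u)=zw+pt^{-1}u,$$
$$a(u,v)=\langle rt^{-1}u,v\rangle,\qquad b(u,v)=-q|t|\langle t^{-1}u,v\rangle.$$
The identity $\langle\alpha u,\beta u\rangle=\langle\alpha,\beta\rangle|u|^2$ yields (H1)–(H4). Problem (2.2) is the equation
$$\bar e(w-u+\mu zw+\mu pt^{-1}u)+\mu(r-q|t|)t^{-1}u=0,$$
and $w=t^{-1}u$ satisfies it by (2.6). ∎

These examples have the form (A). Indeed, if $T(w,u)=Zw+Fu$ with $Z,F$ linear, take $N(x,y)=x$, $M(x,y)=-x-y$, $A=E=Z/2$, $C=0$ and $g=0$. The concavity assumptions of [11] hold because $\eta$ is linear.

## 3. Lower Bound Theorems

In this section we prove two lower bounds. The first will be shown to be exact, and the second allows any number of stages.

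THEOREM 3.1. *Let $\Sigma$ be admissible. If an $(m,1)$-method solves the mapping $u\mapsto u/t$ of $\mathbb C$ for every $t\in\Sigma$, then $m\ge\nu(\Sigma)$.*

*Proof.* On this mapping the method acts on $\mathbb C^m$ by a matrix $P+t^{-1}Q$, where $P,Q$ are real and $Q$ has rank at most one. Since all combinations are affine, $P+Q$ fixes $(1,\dots,1)$. Therefore
$$t\det\big((1+\sigma)I-P-t^{-1}Q\big)=\sum_{j=0}^m\ell_j(t)\sigma^{m-j},$$
where the $\ell_j$ are real polynomials of degree at most one, $\ell_0(t)=t$ and $\ell_m(1)=0$.

For $t\in\Sigma$, convergence from every start forces all zeros to satisfy $|1+\sigma|<1$. By Lemma 2.1,
$$\operatorname{Re}\big(\ell_j(t)\overline{\ell_{j-1}(t)}\big)>0,\quad\forall t\in\Sigma,\ 1\le j\le m. \tag{3.1}$$

Fix a real $t_*\in\Sigma\setminus[0,1]$. By (3.1), the numbers $\ell_j(t_*)$ are nonzero and have the same sign. We may therefore divide each $\ell_j$ by $\ell_j(t_*)$ without affecting (3.1). After this normalization,
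$$\ell_0(x)\ell_m(x)=\frac{x(x-1)}{t_*(t_*-1)}\le0,\quad\forall x\in[0,1].$$
Put $f_j=\ell_{j-1}\ell_j$. It follows that the $m$ closed sets $I_j=\{x\in[0,1]:f_j(x)\le0\}$ cover $[0,1]$.

Let $I_j$ be nonempty, with least point $t'$ and greatest point $t''$. It suffices to show that the disc with diameter $[t',t'']$ misses $\Sigma$. Let $k$ be the coefficient of $x^2$ in $f_j$. At a point $t=x+iy$ of this disc, the left side of (3.1) equals $f_j(x)+ky^2$.

If $k\ge0$, the affine function $f_j(x)-k(x-t')(x-t'')$ is nonpositive at $t'$ and $t''$. Hence
$$f_j(x)+ky^2\le k[(x-t')(x-t'')+y^2]\le0.$$

If $k<0$, the set $\{f_j>0\}\subset\mathbb R$ is an interval that contains $t_*$ but neither $t'$ nor $t''$. It therefore misses $[t',t'']$, and again $f_j(x)+ky^2\le0$.

In both cases (3.1) fails at $t$, so $t\notin\Sigma$. ∎

THEOREM 3.2. *Let $e=\omega+i\sqrt{\delta^2-\omega^2}$ and $\Pi=\{z\in\mathbb C:\operatorname{Re}(z\bar e)\ge\gamma\}$. Suppose that an $(m,s)$-method with steps $\mu_1,\dots,\mu_s$ solves all the problems of the basic class given by*
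$$H=K=\mathbb C,\quad\eta(u,v)=e(u-v),\quad T(w,u)=zw,\quad a=b=0,\quad z\in\Pi.$$
*Then*
$$\sum_{i=1}^s\frac{\mu_i\gamma}{\omega+\mu_i\gamma}\ge\Lambda^{-m}. \tag{3.2}$$
*In particular, if all steps are at most $\mu$, then $s\Lambda^m\ge1+\omega/(\mu\gamma)$.*

*Proof.* Here $G_{\mu_i}y=y/(1+\mu_iz)$. Write the method as $Y=RU+SW$ and $U^+=PU+QW$, with real matrices $P,Q,R,S$ and with $S$ strictly lower triangular. Let $\mathcal M(z)$ be the matrix of $U\mapsto U^+$. By the Schur complement formula,
$$\prod_{i=1}^s(1+\mu_iz)\,\det\big((1+\sigma)I-\mathcal M(z)\big)=\det\begin{pmatrix}(1+\sigma)I-P&-Q\\-R&\operatorname{diag}(1+\mu_iz)-S\end{pmatrix}.$$
Write this as $\sum_{j=0}^mf_j(z)\sigma^{m-j}$. The $f_j$ are real polynomials, and $f_0=\prod_i(1+\mu_iz)$ has no zero in $\Pi$. Also $f_m(0)=0$, because $\mathcal M(0)$ fixes $(1,\dots,1)$. As in Theorem 3.1, Lemma 2.1 gives
$$\operatorname{Re}\big(f_j\overline{f_{j-1}}\big)>0\quad\text{on }\Pi,\quad1\le j\le m. \tag{3.3}$$

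Let $z_0=\gamma/\omega$, the real point of $\partial\Pi$. If a polynomial $f$ has no zero in $\Pi$, then summing over its zeros $\zeta$ gives
$$\operatorname{Re}\Big(e\frac{f'(z_0)}{f(z_0)}\Big)=\sum_\zeta\frac{\gamma-\operatorname{Re}(\zeta\bar e)}{|z_0-\zeta|^2}\ge0, \tag{3.4}$$
and every term is positive.

Put $Z_j=f_j'(z_0)/f_j(z_0)\in\mathbb R$. By (3.3), $f_j(z_0)$ and $f_{j-1}(z_0)$ have the same sign, and for every real $\theta$ the polynomial
$$\frac{f_j}{f_j(z_0)}+i\theta\frac{f_{j-1}}{f_{j-1}(z_0)}$$
has no zero in $\Pi$. Its logarithmic derivative at $z_0$ is
$$\frac{Z_j+Z_{j-1}}2+\frac{Z_j-Z_{j-1}}2\cdot\frac{1-i\theta}{1+i\theta}.$$
The last fraction takes a dense set of values on the unit circle. Hence (3.4) yields $\omega(Z_j+Z_{j-1})\ge\delta|Z_j-Z_{j-1}|$, and so $Z_j\le\Lambda Z_{j-1}$.

Finally, apply (3.4) to $f_m$ and keep only the zero $\zeta=0$. This gives $Z_m\ge\omega/\gamma$. Therefore
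$$\frac\omega\gamma\le\Lambda^mZ_0=\Lambda^m\sum_{i=1}^s\frac{\omega\mu_i}{\omega+\mu_i\gamma},$$
which is (3.2). ∎

REMARK 3.1. A method that violates (3.2) also fails on a problem with $c,\tau>0$, as required in [11]. Keep $\eta$ and $b$, and for small $\varepsilon>0$ take
$$T(w,u)=zw+\varepsilon u,\qquad a(u,v)=\varepsilon\langle u,ev\rangle,\qquad z\in\Pi.$$
Then $G_{\mu_i}y=y/(1+\mu_i'(z+2\varepsilon))$, where $\mu_i'=\mu_i/(1-2\varepsilon\mu_i)$. For small $\varepsilon$, (3.2) is still violated by the steps $\mu_i'$ and the constant $\gamma+2\varepsilon\omega$. Theorem 3.2 therefore supplies $z\in\Pi$ for which the method fails. This problem satisfies the hypotheses of [11, Theorem 3.1], whose conditions (3.1) and (3.3) hold with any large constant when $\varepsilon$ and $q$ are small.

## 4. Algorithm and Convergence Theorems

The proof of Theorem 3.1 suggests spending one vector on each disc. We combine the method of continuity along the discs with the separation of time scales familiar from singular perturbation theory.

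**Algorithm.** Let $G:K\to K$, let $0=t_0<\dots<t_m=1$, and let $0<h\le1$. Put $\theta_j=(t_j-t_{j-1})/(1-t_{j-1})$. Start from any $u_{1,0},\dots,u_{m,0}\in K$. For $n\ge0$, find $w_n\in K$ with $\|w_n-Gu_{1,n}\|\le\varepsilon_n$, and set
$$u_{j,n+1}=(1-h^j)u_{j,n}+h^j\big[\theta_jw_n+(1-\theta_j)u_{j+1,n}\big],\quad1\le j\le m. \tag{4.1}$$

Since $\theta_m=1$, the vector $u_{m+1,n}$ is not needed. All combinations are convex, so the iterates stay in $K$. With $\varepsilon_n=0$ this is an $(m,1)$-method.

THEOREM 4.1. *Let $\Sigma$ be admissible and let the partition satisfy (2.3). There is $h_0>0$, depending only on $\Sigma$ and the partition, with the following property. Every $\Sigma$-mapping $G:K\to K$ has a unique fixed point $u^*$, and if $0<h\le h_0$ and $\varepsilon_n\to0$, then $u_{j,n}\to u^*$ strongly for each $j$. If $\varepsilon_n=0$ for all $n$, the convergence is R-linear.*

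*Proof.* The mapping $G$ is Lipschitz with constant $1/\operatorname{dist}(0,\Sigma)$. The continuous function
$$\frac{\operatorname{Re}\big((t-t_{j-1})\overline{(t-t_j)}\big)}{1+|t|^2}$$
is positive on $\Sigma$ by (2.3) and tends to $1$ at infinity. Hence there is $\kappa\in(0,\frac12]$ such that, for all $j$ and all $x=Gu-Gu'$, $y=u-u'$,
$$\langle y-t_{j-1}x,\,y-t_jx\rangle\ge2\kappa(\|x\|^2+\|y\|^2). \tag{4.2}$$

First we construct Lipschitz mappings $Y_j:K\to K$, $1\le j\le m$, such that $R_j=GY_j$ satisfies
$$Y_jv-t_{j-1}R_jv=(1-t_{j-1})v,\quad\forall v\in K. \tag{4.3}$$
Take $Y_1=I$. Given $Y_j$, put $B_j=I-\theta_jR_j$. Then (4.3) implies
$$Y_jv-t_jR_jv=(1-t_{j-1})B_jv. \tag{4.4}$$
Apply (4.2) to $u=Y_jv$ and $u'=Y_jv'$. Using (4.3), (4.4) and $\|y-t_{j-1}x\|^2\le2(\|x\|^2+\|y\|^2)$, we get
$$\langle B_jv-B_jv',v-v'\rangle\ge\kappa\|v-v'\|^2.$$

Let $L_j\ge1$ be a Lipschitz constant of $B_j$. For $u\in K$ and $0<\alpha\le\kappa/L_j^2$, the mapping
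$$v\mapsto v-\alpha\big(B_jv-(1-\theta_j)u\big)=(1-\alpha)v+\alpha\big[\theta_jR_jv+(1-\theta_j)u\big] \tag{4.5}$$
sends $K$ into $K$. It is a contraction with factor $1-\kappa\alpha/2$, since $1-2\kappa\alpha+\alpha^2L_j^2\le(1-\kappa\alpha/2)^2$. Its fixed point $V_ju$ is the unique solution in $K$ of $B_jv=(1-\theta_j)u$, and $V_j$ is $\kappa^{-1}$-Lipschitz.

For $j<m$, put $Y_{j+1}=Y_jV_j$. Since $(1-t_{j-1})(1-\theta_j)=1-t_j$, (4.4) gives (4.3) for $j+1$. This completes the construction.

The mapping $V_m$ has a constant value $v^*$, and $B_mv^*=0$. By (4.4), $u^*=Y_mv^*$ is a fixed point of $G$. It is unique by (4.2) with $j=m$ and $x=y$. By induction on $j$, we have $R_ju^*=V_ju^*=u^*$.

Next we prove convergence. Let $L_0\ge1$ be a common Lipschitz constant of all $R_j,B_j,V_j$. The construction shows that it can be chosen to depend only on $\Sigma$ and the partition. Put
$$\rho=\frac\kappa{16L_0},\qquad h_0=\frac{\kappa\rho^m}{8L_0^2},\qquad u_{m+1,n}=u^*,$$
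$$D_{j,n}=\|u_{j,n}-V_ju_{j+1,n}\|,\qquad S_n=\sum_{j=1}^mD_{j,n}.$$
Since $R_1=G$ and $R_{i+1}=R_iV_i$, telescoping gives
$$\|w_n-R_ju_{j,n}\|\le\varepsilon_n+L_0\sum_{i<j}D_{i,n}. \tag{4.6}$$

By (4.1), $u_{j,n+1}$ is the value of (4.5) at $\alpha=h^j$, $v=u_{j,n}$, $u=u_{j+1,n}$, plus the term $h^j\theta_j(w_n-R_ju_{j,n})$. Moreover,
$$\|B_ju_{j,n}-(1-\theta_j)u_{j+1,n}\|=\|B_ju_{j,n}-B_jV_ju_{j+1,n}\|\le L_0D_{j,n}.$$
With (4.6), this shows that $\|u_{j,n+1}-u_{j,n}\|\le h^j(\varepsilon_n+L_0S_n)$. Using the contraction property of (4.5) and the Lipschitz continuity of $V_j$, we obtain
$$D_{j,n+1}\le\Big(1-\frac{\kappa h^j}2\Big)D_{j,n}+h^j\Big(\varepsilon_n+L_0\sum_{i<j}D_{i,n}\Big)+h^{j+1}L_0(\varepsilon_n+L_0S_n).$$

Multiply by $(\rho/h)^j$, sum over $j$, and write $W_n=\sum_j(\rho/h)^jD_{j,n}$. We have $\sum_{j\ge1}\rho^j\le1$ and $\sum_{j>i}\rho^j\le2\rho^{i+1}$. In the resulting bound for $W_{n+1}-W_n$, the coefficient of $D_{i,n}$ is therefore at most
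$$-\frac{\kappa\rho^i}2+2L_0\rho^{i+1}+hL_0^2\le-\frac{\kappa\rho^i}4,$$
and that of $\varepsilon_n$ is at most $2$. Consequently,
$$W_{n+1}\le\Big(1-\frac{\kappa h^m}4\Big)W_n+2\varepsilon_n.$$
Thus $W_n\to0$, and it does so geometrically if $\varepsilon_n=0$. The conclusion follows from $\|u_{j,n}-u^*\|\le D_{j,n}+L_0\|u_{j+1,n}-u^*\|$ by downward induction on $j$. ∎

We can now state the main result.

THEOREM 4.2. *Let $\mu>0$ and $m\ge1$. The following statements are equivalent:*

(i) *some $(m,1)$-method with step $\mu$ solves every problem in $\mathcal P_\mu$;*

(ii) *some such method solves the problems in $\mathcal P_\mu$ with $H=K=\mathbb R^4$ and linear data;*

(iii) *$m\ge\nu(\Sigma_\mu)$.*

*If they hold, the Algorithm is such a method for a suitable partition and small $h$. The number $\nu(\Sigma_\mu)$ is finite if and only if*
$$\Delta:=\gamma+c-q+\tau\omega-\sqrt{(\lambda^2-\tau^2)(\delta^2-\omega^2)}>0.$$
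*For the basic class, (iii) is equivalent to (1.2), so the least memory is*
$$\nu(\Sigma_\mu)=1+\left\lfloor\frac{\log(1+\omega/(\mu\gamma))}{\log\Lambda}\right\rfloor.$$

*Proof.* Clearly (i) implies (ii). The mappings of Lemma 2.2(b) leave $\mathbb C$ invariant, so (ii) implies (iii) by Theorem 3.1. Lemma 2.2(a) and Theorem 4.1 show that (iii) implies (i).

Let $0<t\le1$. In (2.4) we have $\operatorname{Re}e\ge\omega$, $\operatorname{Re}r\ge ct$ and
$$\langle p,e\rangle\ge t\Big(\tau\omega-\sqrt{(\lambda^2-\tau^2)(\delta^2-\omega^2)}\Big).$$
All three are equalities for $e=\omega+i\sqrt{\delta^2-\omega^2}$, $p=t(\tau-i\sqrt{\lambda^2-\tau^2})$ and $r=ct$. The least value of the left side of (2.4) is thus $(1-t)(\omega+\mu\gamma)+t\mu\Delta$. Hence $\Sigma_\mu$ misses $[0,1]$ exactly when $\Delta>0$.

For the basic class, $t\in\Sigma_\mu$ means that $\langle t-1,e\rangle\ge\mu\gamma$ for some $e\in\mathcal L(1;\omega,\delta)$. On the disc with diameter $[t',t'']\subset[0,1]$, the maximum of $\langle t-1,e\rangle$ over $t$ and $e$ is
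$$\delta\frac{t''-t'}2-\omega\Big(1-\frac{t'+t''}2\Big).$$
Put $\psi(t)=\mu\gamma+\omega(1-t)$. The disc misses $\Sigma_\mu$ if and only if this maximum is less than $\mu\gamma$, that is,
$$\psi(t')<\Lambda\psi(t''). \tag{4.7}$$
A partition (2.3) therefore forces $\psi(0)<\Lambda^m\psi(1)$. Conversely, under this inequality we obtain (2.3) by placing the values $\psi(t_j)$ in geometric progression. Finally, $\psi(0)<\Lambda^m\psi(1)$ is (1.2). ∎

REMARK 4.1. If $\delta=2\omega$, condition (1.1) reads $\mu\gamma\ge\omega$. For the basic class, the exact thresholds with $1,2,3,\dots$ vectors are $\omega/2,\ \omega/8,\ \omega/26,\dots$.

For the full problem, the contraction condition (3.11) of [11] implies $\Delta>0$, since otherwise Lemma 2.2(b) would give a problem with $G_\mu=I$. Theorem 4.2 thus removes both step restrictions of [11] at a finite cost in memory. The errors of [11] are also covered: if (2.2) is perturbed by $-\langle r_n,\eta(v,w)\rangle$, the computation leading to (2.5) gives $\varepsilon_n\le\delta\|r_n\|/(\omega+\mu\gamma)$.

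The same argument applies when no auxiliary problem is solved. Let $T:H\to H$ be $L$-Lipschitz. An *explicit $(m,1)$-method* is an $(m,1)$-method run with $G=I-T/(2L)$. It evaluates $T$ at one point $y$ per iteration and may add any fixed real multiples of $Ty$ to its affine combinations.

THEOREM 4.3. *Let $0<\gamma\le\delta L$ and*
$$x_0=\frac{\sqrt{(\delta^2-\omega^2)(\delta^2L^2-\gamma^2)}-\omega\gamma}{\delta^2}.$$
*Consider all inequalities $\langle Tu,\eta(v,u)\rangle\ge0$, $\forall v\in H$, in which $\eta$ satisfies (H1) and $T$ is $L$-Lipschitz and $\eta$-strongly monotone with constant $\gamma$. Some explicit $(m,1)$-method solves all of them if and only if*
$$1+\omega x_0/\gamma<\Lambda^{m-1}.$$

*Proof.* Testing at $v=u-Tu$ shows that the inequality is equivalent to $Tu=0$. Let
$$\Omega=\{z\in\mathbb C:\ |z|\le L,\ \langle z,e\rangle\ge\gamma\text{ for some }e\in\mathcal L(1;\omega,\delta)\}.$$
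Put $\varphi(z)=(1-z/(2L))^{-1}$ and $\Sigma=\varphi(\Omega)$. This set is admissible, since it is compact and symmetric, omits $0$ and contains $\varphi(L)=2$.

Embedding $u-u'$, $Tu-Tu'$ and $\eta(u,u')$ in $\mathbb H$ as in Lemma 2.2 shows that $G$ is a $\Sigma$-mapping. Conversely, for $z\in\Omega$ we may take $e\in\mathbb C$ by projection. Then $Tu=zu$ and $\eta(u,v)=e(u-v)$ on $\mathbb C$ give $Gu=u/\varphi(z)$. By Theorems 3.1 and 4.1, the least memory is $\nu(\Sigma)$.

Under $\varphi^{-1}$, the discs of a partition become a half-plane $\operatorname{Re}z\le-x_1$ with $x_1\ge0$, followed by $m-1$ discs whose diameters partition $[-x_1,0]$. Put
$$\phi=\arccos(\omega/\delta)+\arccos(\gamma/(\delta L)).$$
Then $|\arg z|\le\phi$ on $\Omega$, $Le^{i\phi}\in\Omega$, and $x_0=-L\cos\phi$. If $x_0<0$, we may take $x_1=0$, so $\nu(\Sigma)=1$, as asserted.

If $x_0\ge0$, the half-plane misses $\Omega$ exactly when $x_1>x_0$, so $m\ge2$ is necessary. As in (4.7), a disc with diameter $[-x',-x'']\subset(-\infty,0]$ misses $\Omega$ if $\gamma+\omega x'<\Lambda(\gamma+\omega x'')$. The converse holds when $x'\le L$, since the disc then lies in $|z|\le L$. Restricting the partition to $[-x_0,0]$ proves necessity. Taking $x_1$ slightly larger than $x_0$, with the values $\gamma+\omega x$ in geometric progression, proves sufficiency. ∎

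REMARK 4.2. Our results concern the possibility of convergence, and we do not claim that the rate of the Algorithm is optimal. The lower bounds do not cover aperiodic or adaptive coefficients, nor methods that use values of $\eta$ to form new vectors.

Some dependence on $s$ in Theorem 3.2 is unavoidable. Indeed, run the Algorithm for $s$ iterations from $m$ equal vectors and retain only the first. For large $s$, the estimate for $W_n$ shows that this is a convergent $(1,s)$-method. We have not determined the best dependence on $s$. For each fixed $s$ and fixed $\delta,\omega$, however, Theorems 3.2 and 4.2 show that the least memory for the basic class with steps at most $\mu$ is
$$\frac{\log(1/(\mu\gamma))}{\log\Lambda}+O(1)\qquad\text{as }\mu\gamma\to0.$$

## References

[1] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, *On lower and upper bounds in smooth and strongly convex optimization*, J. Mach. Learn. Res. **17** (2016).

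[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, Proc. AISTATS (2020).

[3] H. H. Bauschke, W. M. Moursi and X. Wang, *Generalized monotone operators and their averaged resolvents*, Math. Program. **189** (2021), 55–74.

[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955 (2026).

[5] X. P. Ding, *Existence and algorithm of solutions for nonlinear mixed variational-like inequalities in Banach spaces*, J. Comput. Appl. Math. **157** (2003), 419–434.

[6] B. Evens, P. Pas, P. Latafat and P. Patrinos, *Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity*, arXiv:2305.03605 (2023).

[7] M. H. Gutknecht, *Stationary and almost stationary iterative (k,l)-step methods for linear and nonlinear systems of equations*, Numer. Math. **56** (1989), 179–213.

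[8] J. Li, J. Sun and S. M. Kang, *Existence and iterative approximations of solutions for strongly nonlinear variational-like inequalities*, East Asian Math. J. **27** (2011), 585–595.

[9] Z. Liu, L. Chen, J. S. Ume and S. M. Kang, *Auxiliary principle for generalized strongly nonlinear mixed variational-like inequalities*, J. Inequal. Appl. (2009), Article ID 758786.

[10] Z. Liu, H. Gao, S. M. Kang and S. H. Shim, *Auxiliary principle for generalized nonlinear variational-like inequalities*, Int. J. Math. Math. Sci. (2006), Article ID 95723.

[11] Z. Liu, J. Sun, S. H. Shim and S. M. Kang, *On generalized strongly nonlinear variational-like inequalities*, Math. Inequal. Appl. **8** (2005), 705–716.

[12] W. Niethammer and R. S. Varga, *The analysis of k-step iterative methods for linear systems from summability theory*, Numer. Math. **41** (1983), 177–206.

[13] Q. I. Rahman and G. Schmeisser, *Analytic Theory of Polynomials*, Oxford University Press, Oxford (2002).

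[14] E. K. Ryu, R. Hannah and W. Yin, *Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry*, Math. Program. **194** (2022), 569–619.

[15] P. Vernimmen, F. Glineur, B. Goujaud and A. B. Taylor, *Limited-memory first-order methods: identification, reconstruction, H-duality and application to optimized methods*, arXiv:2611.21611 (2026).
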